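\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{question*}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathop{\bf E\/}}
\newcommand{\F}{\mathbb F}
\newcommand{\calT}{\mathcal T}
\newcommand{\calG}{\mathcal G}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\title{Completing a Topic Model --- A Sharp Threshold\\ at One over the Document Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A topic model consists of $r$ topics and a distribution that says how documents mix them.
Arora, Ge and Moitra showed how to learn {\em separable} topics in polynomial time,
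together with the second moments of the mixing distribution. To generate a document one
also needs a mixing distribution that has these moments. We ask how hard it is to find one.

The answer has a sharp threshold. For documents of $N$ words, the training documents
themselves give a mixing distribution whose second moments have error about $1/N$ in total
variation. We show that any error $\epsilon\le(1-\delta)/N$ takes time $r^{\Theta(1/\epsilon)}$,
assuming the randomized Exponential Time Hypothesis. This is so even when the topics are known,
and although polynomially many documents contain all the information needed. For higher
moments the threshold is the error term in the finite de Finetti theorem. In particular,
properly learning a topic model with known topics to total variation distance $\epsilon$ takes time
$r^{\Theta(N^2/\epsilon)}$.

A hardness proof has to supply documents from a model that it cannot itself find. Our main tool
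is a zero-knowledge reduction to Clique in which any $N$ vertices of a hidden clique can be
simulated perfectly, while any clique of $(1+\delta)N$ vertices yields a satisfying assignment.
\end{abstract}

\section{Introduction}

In a topic model there is an $n\times r$ matrix $A$ whose columns, the {\em topics}, are
distributions on a dictionary of $n$ words. There is also a distribution $\calT$ on probability
vectors in $\mathbb R^r$. A document is produced by drawing $\theta$ from $\calT$ and then
drawing $N$ independent words from $A\theta$.

Arora, Ge and Moitra~\cite{AGM} gave a polynomial time algorithm for learning $A$ when every
topic has an {\em anchor word}, one that occurs in no other topic. Their algorithm works with
documents of constant length and needs no parametric form for $\calT$. It also learns the
topic-topic matrix $R(\calT)=\E[\theta\theta^T]$. When $\calT$ is a Dirichlet distribution
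they go on to read its parameters from this matrix. In general they stop at the pair
$(A,R(\calT))$, and they point out that the parameters of $\calT$ need not be identifiable.

But this pair is not yet a topic model. It gives no prior for inferring the topics of a new
document, and no way to generate a document of more than two words. If we cannot have the true
$\calT$, we can still ask for a substitute that agrees with what was learned.

\begin{question*}
Given documents from a separable topic model, can we efficiently find {\em some} distribution
$\calT'$ for which $R(\calT')$ is close to $R(\calT)$?
\end{question*}

There is an obvious attempt. Suppose that each word reveals its topic, and let $\calT'$ return
the topic frequencies of a random training document. Two draws from these frequencies pick the same
position of the document with probability $1/N$, and otherwise they are distributed
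correctly. So the error tends to at most $1/N$. In general this bias does not go away as the corpus grows,
although a large corpus determines $R(\calT)$ to any accuracy. One can subtract the bias from the
matrix, but then one no longer has a distribution that produces it.

We show that the obvious attempt is optimal among efficient algorithms, including its leading
constant.

\subsection{Our Results}

We use the parameters of~\cite{AGM}. The matrix $A$ is {\em $p$-separable} if each topic gives
probability at least $p$ to some word that has probability zero in all other topics. The
{\em imbalance} is $a=\max_{i,j}\E[\theta_i]/\E[\theta_j]$. Finally, $\gamma$ is a lower bound on
$\min_{\|x\|_1=1}\|xB\|_1$, where $B$ is $R(\calT)$ with its rows scaled to sum to one.
Throughout, $N\ge2$.

\begin{definition}[Completion]
Let $R_k(\calT)=\E[\theta^{\otimes k}]$, the joint distribution of the topics of $k$ words in a
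document. Thus $R_2(\calT)=R(\calT)$. A {\em $(k,\epsilon)$-completion} is a distribution $\calT'$
on probability vectors such that
\[
\tv\big(R_k(\calT'),R_k(\calT)\big)=\tfrac12\|R_k(\calT')-R_k(\calT)\|_1\le\epsilon .
\]
\end{definition}

An algorithm may draw as many documents as its running time allows, and must succeed with
probability $2/3$. If $A$ is unknown, the topics may be relabeled. Our algorithm outputs $\calT'$ as
a weighted list of vectors. Our lower bound allows any program that samples from $\calT'$,
provided the time to draw a sample is charged to the algorithm. It assumes the randomized
Exponential Time Hypothesis (rETH): for some $c_0>0$, no bounded-error algorithm decides 3SAT on
$\nu$ variables in time $O(2^{c_0\nu})$.

\begin{theorem}[Main]\label{thm:main}
Fix $\delta\in(0,1)$, and regard $N$, $p$ and $\epsilon$ as constants.
\begin{enumerate}
\item[(i)] If $\epsilon\ge(1+\delta)/N$, a $(2,\epsilon)$-completion can be found in time
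$\poly(n,r,a,1/\gamma)$.
\item[(ii)] For every $\epsilon>0$, one can be found in time $r^{O(1/\epsilon)}\poly(n,a,1/\gamma)$
from $\poly(n,r,a,1/\gamma)$ documents.
\item[(iii)] If $\epsilon\le(1-\delta)/N$ and $\epsilon$ is small enough in terms of $\delta$,
then under rETH time $r^{\Omega_\delta(1/\epsilon)}$ is necessary. This holds even if $A$ is the
identity matrix, $a=1$ and $\gamma\ge1/r$.
\end{enumerate}
\end{theorem}

Here and below the degree of each $\poly$ is an absolute constant. In particular it does not grow with $N$.

Theorem~\ref{thm:main} is the case $k=2$ of two more precise statements. Let
\[
\Delta_k(L)=1-\prod_{i=1}^{k-1}\Big(1-\frac iL\Big)
\]
be the probability that $k$ uniform draws from $L$ objects contain a repetition. We have
$\Delta_2(L)=1/L$ and $\Delta_k(L)\le\binom k2/L$. This is the error that the obvious attempt
would guarantee if the documents had $L$ words. It can be reached from shorter documents by searching
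over the missing words.

\begin{theorem}\label{thm:upper}
Let $2\le k\le N\le L$, $t=L-N$ and $\eta\in(0,1)$. A $(k,\Delta_k(L)+\eta)$-completion can be found in time
$\poly(r^{k+t},p^{-N},n,L,a,1/\gamma,1/\eta)$. The number of documents used does not depend on $L$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Assume rETH. There is an absolute constant $c>0$ with the following property. Fix
$2\le k\le N<L$ with $k^2\le L$, let $t=L-N$, and suppose that
\[
\tau=\frac{c\,t^2}{L\log_2(2L/t)}\ge1 .
\]
Then no algorithm finds a $(k,\Delta_k(L))$-completion in time $O(r^\tau)$, even if $A$ is the
identity matrix, $a=1$ and $\gamma\ge1/r$.
\end{theorem}

The two exponents agree up to a constant factor whenever $L\ge(1+\delta)N$. The exponent $\tau$
is already unbounded when $t=\omega(\sqrt{N\log N})$. So for second moments the transition takes
place within about $N^{-3/2}\sqrt{\log N}$ of $1/N$. The exponential dependence $p^{-O(N)}$ is
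also necessary (Corollary~\ref{cor:p}).

When $A$ is the identity, an $(N,\epsilon)$-completion is exactly a topic model whose documents are
$\epsilon$-close to the true ones. Finding one is the problem of {\em proper} learning. A histogram
of $O(r^N/\epsilon^2)$ documents is equally close, but it need not be the distribution of a topic model.

\begin{corollary}\label{cor:proper}
Let $A$ be the identity. For constant $N$ and sufficiently small constant $\epsilon$, proper learning
to total variation distance $\epsilon$ is possible in time $r^{O(N^2/\epsilon)}$, and under rETH it requires
time $r^{\Omega(N^2/\epsilon)}$.
\end{corollary}

\paragraph{Comparison with existing approaches.}
(i) Moment methods apply when $\calT$ lies in a special family, such as the Dirichlet
distributions~\cite{AGM,AFHKL} or the normalized infinitely divisible distributions~\cite{AA}.
Li, Rabani, Schulman and Swamy~\cite{LRSS} learn an arbitrary mixing distribution in transportation
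distance, using documents whose length grows with $r$ and with the accuracy. For a completion,
two words per document are statistically enough, and the role of the length is computational.

(ii) The matrices $R(\calT)$ are the completely positive matrices whose entries sum to one.
The closest hardness result we know is that of Dickinson and Gijben~\cite{DG}: membership
in the completely positive cone is NP-hard, even in the weak sense. There the input is a matrix. A learner
also sees all moments up to order $N$, and Theorem~\ref{thm:main}(i) shows that these can make
the problem easy. On the algorithmic side, $\Delta_k(L)$ is the bound in the finite de Finetti theorem
of Diaconis and Freedman~\cite{DF}, and searching over vectors with denominator $L$ is the known
approximation scheme for optimization on the simplex~\cite{BdK,dKLP}.
Theorem~\ref{thm:upper} is a simple adaptation of these ideas. Our main contribution is the
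matching lower bound.

(iii) Simulatable proofs were used by Broadbent and Grilo~\cite{BG} to show hardness of a
quantum marginal problem. Our graph is a consistency graph in the sense of~\cite{FGLSS}, built on the views of
imaginary parties as in~\cite{IKOS}. It uses bivariate, packed and algebraic-geometric secret
sharing~\cite{BGW,FY,CC}, and arithmetization ideas from short PCPs~\cite{PS,BS,BKKMS}.
The feature that we need in addition is that privacy and soundness set in at almost the same number of
views, while each view is much shorter than the witness.

(iv) If the simulator is ignored, our construction is a gap reduction for Clique. Such reductions with optimal
exponent are known under the stronger Gap-ETH~\cite{CCK}. Under ETH the best we know of loses a
polylogarithmic factor in the exponent~\cite{BKM}. We use neither of these, nor the PCP theorem.

\section{Tools for Sampling and Secret Sharing}

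\subsection{Repetitions and Cliques}

The quantity $\Delta_k$ enters the upper bound and the lower bound through two classical facts.
We include their short proofs.

\begin{lemma}[\cite{DF}]\label{lem:df}
Draw $\theta$ from $\calT$, draw $L$ topics independently from $\theta$, and let $\hat\theta$ be
their frequency vector. Then $\tv(\E[\hat\theta^{\otimes k}],R_k(\calT))\le\Delta_k(L)$.
\end{lemma}

\begin{proof}
To sample from $\E[\hat\theta^{\otimes k}]$, read the $L$ topics at $k$ independent uniform
positions. Conditioned on the positions being distinct, the result has distribution $R_k(\calT)$.
\end{proof}

\begin{lemma}[\cite{MS,SS}]\label{lem:ms}
Suppose a graph has no clique with more than $\omega$ vertices, where $\omega\ge k$. Let $\theta$
be any distribution on its vertices. Then $k$ independent draws from $\theta$ are distinct and
pairwise adjacent with probability at most $1-\Delta_k(\omega)$.
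\end{lemma}

\begin{proof}
The probability is $k!\sum_Q\prod_{v\in Q}\theta_v$, summed over $k$-cliques $Q$. If two nonadjacent
vertices have positive weight, this is an affine function of the weight moved from one to the
other. So we can empty one of them without decreasing it. Repeating, we may assume that $\theta$
is supported on a clique. Maclaurin's inequality now gives the bound $k!\binom\omega k\omega^{-k}$.
\end{proof}

\subsection{Low Degree Functions}

We need functions that behave like polynomials, on more points than the field has elements.

\begin{lemma}\label{lem:ag}
For all integers $K\ge h\ge1$ there are a finite field $\F$ of size $O((K/h)^2)$, a set $X$ of $K+h$
points, and linear spaces $P_0\subseteq P_1\subseteq\cdots$ of functions $X\to\F$ such that:
\begin{enumerate}
\item[(P1)] $P_0$ contains the constants, and $P_d\cdot P_{d'}\subseteq P_{d+d'}$;
\item[(P2)] a function in $P_d$ with more than $d$ zeros is zero, and so $\dim P_d\le d+1$;
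\item[(P3)] any prescribed values at $s$ points are taken by some function in $P_{s+2h}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For distinct primes $\ell$ and $q$, the modular curve $X_0(q)$ over $\F_{\ell^2}$ has genus at most
$(q+1)/12$ and at least $(\ell-1)(q+1)/12$ rational points~\cite{Ihara,TVZ}. By Bertrand's
postulate we can choose $12K/h+1\le\ell=O(K/h)$ and then $q\ne\ell$ with $3h<q<12h$. The curve has
genus at most $h$ and at least $3K\ge K+h+1$ rational points. Call one of them $\infty$ and let $X$
consist of $K+h$ others. Let $P_d$ be the restriction to $X$ of the functions that have a pole of order at
most $d$ at $\infty$ and no other pole. Then (P1) is immediate, (P2) holds because a nonzero function has as
many zeros as poles, and (P3) follows from the Riemann--Roch theorem.
\end{proof}

A reader who prefers to avoid curves can let $P_d$ be the polynomials of degree at most $d$ over a
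field of size $\Theta(K)$. The only change is that $\log_2(2L/t)$ becomes $\log_2L$ in
Theorem~\ref{thm:lower}. The threshold $1/N$ is unaffected.

For a linear space $E$ of functions on $X$, we view $E\otimes E$ as a space of functions on $X\times X$.

\begin{definition}[Cross]
An {\em $E$-cross} on $S\subseteq X$ is a family of {\em rows} $\rho_i\in E$ and {\em columns}
$\kappa_i\in E$, indexed by $i\in S$, with $\rho_i(j)=\kappa_j(i)$ for all $i,j\in S$.
\end{definition}

\begin{lemma}[Gluing Lemma]\label{lem:glue}
Suppose the restriction map $E\to\F^S$ is injective or surjective. Then for every $E$-cross on $S$
there is $G\in E\otimes E$ with $G(i,\cdot)=\rho_i$ and $G(\cdot,i)=\kappa_i$ for all $i\in S$.
\end{lemma}

\begin{proof}
Suppose the map is injective, with image $\bar E$. The matrix $(\rho_i(j))_{i,j\in S}$ has all its rows
and columns in $\bar E$, so it lies in $\bar E\otimes\bar E$. Lift it to $G\in E\otimes E$. Then
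$G(i,\cdot)$ and $\rho_i$ agree on $S$, and hence are equal. The same goes for the columns.

If the map is surjective, choose $\chi_i\in E$ whose restriction to $S$ is the indicator of $i$, and take
\[
G(x,y)=\sum_{i\in S}\chi_i(x)\rho_i(y)+\sum_{j\in S}\kappa_j(x)\chi_j(y)
-\sum_{i,j\in S}\rho_i(j)\chi_i(x)\chi_j(y).\qedhere
\]
\end{proof}

We will apply these notions coordinatewise to functions with values in $\F^e$.

\section{Algorithm for Completing a Topic Model: Proof of Theorem~\ref{thm:upper}}

We first treat an idealized setting in which each word comes labeled with its topic. We then use
anchor words to reduce the general case to this one.

\subsection{Completion with True Topic Labels}

\begin{alg}[{\sc Complete}]
{\bf Input:} $m=\lceil900r^k/\eta^2\rceil$ documents in $[r]^N$. {\bf Output:} $\calT'$.
\begin{enumerate}\itemsep0pt
\item Let $\hat R$ be the empirical distribution of the first $k$ labels of a document.
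\item For each document $d$ and each $y\in[r]^t$, let $\theta_{d,y}$ be the frequency vector of the
$L$ labels obtained by appending $y$ to $d$.
\item By linear programming, find the distribution $\calT'$ on the vectors $\theta_{d,y}$ that
minimizes $\tv(R_k(\calT'),\hat R)$.
\end{enumerate}
\end{alg}

\begin{lemma}\label{lem:complete}
With probability at least $0.95$, {\sc Complete} outputs a $(k,\Delta_k(L)+\eta)$-completion.
\end{lemma}

\begin{proof}
Consider the average of $m$ i.i.d.\ random probability vectors on $[r]^k$. Each coordinate of such a vector
has variance at most its mean. By Cauchy--Schwarz, the expected total variation distance between the
average and its mean is at most $\frac12\sqrt{r^k/m}\le\eta/60$.

For the analysis, extend each document $d$ by $t$ further labels $y_d$ drawn from its own
$\theta$. Let $\tilde R=\frac1m\sum_d\theta_{d,y_d}^{\otimes k}$. This is attained by a feasible point of the
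linear program. Writing $R_k=R_k(\calT)$ and using Lemma~\ref{lem:df}, we get
\[
\tv(R_k(\calT'),R_k)\le\tv(\tilde R,\hat R)+\tv(\hat R,R_k)
\le\Delta_k(L)+\tv(\tilde R,\E\tilde R)+2\,\tv(\hat R,R_k).
\]
The last two terms have total expectation at most $\eta/20$. Now apply Markov's inequality.
\end{proof}

\subsection{Completion with Almost Anchor Words}

We use the following form of the main theorem of Arora, Ge and Moitra.

\begin{theorem}[{\cite[Theorem 1.4]{AGM}}]\label{thm:agm}
Given documents from a $p$-separable topic model, one can compute in time
$\poly(n,r,N,a,1/p,1/\gamma,1/\xi)$ a matrix $\hat A$ that, with probability at least $0.9$, is
entrywise within $\xi$ of $A$ after relabeling the topics.
\end{theorem}

Let $m_0=\lceil100m/p^N\rceil$, $\xi=1/(200Nrm_0)$ and $p'=p-\xi$. Compute $\hat A$ and assume it is accurate.
For each topic $i$ choose a word $w_i$ with $\hat A_{w_i,i}\ge p'$ and $\hat A_{w_i,j}\le\xi$ for
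$j\ne i$. A true anchor word qualifies, and the $w_i$ are distinct because $p'>\xi$.

Now draw $m_0$ fresh documents. Give each occurrence of $w_i$ the label $i$ with probability
$p'/\hat A_{w_i,i}$, and leave everything else unlabeled. Since
$|(A\theta)_{w_i}-\hat A_{w_i,i}\theta_i|\le2\xi$, a word receives label $i$ with probability within
$2\xi$ of $p'\theta_i$. We can therefore couple all the labels with those of an ideal process, in which
this probability is exactly $p'\theta_i$. The coupling fails with probability at most $2r\xi Nm_0=0.01$.

In the ideal process a document is fully labeled with probability $(p')^N\ge p^N/2$, whatever its $\theta$.
So the fully labeled documents are independent samples from $R_N(\calT)$. Their expected number is at least $50m$,
and by Chebyshev's inequality there are at least $m$ of them with probability $0.97$. We run
{\sc Complete} on the first $m$. The total failure probability is below $1/3$, the linear program has
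size $\poly(m,r^{k+t},L)$, and neither $m_0$ nor $\xi$ depends on $L$. This proves
Theorem~\ref{thm:upper}.

\section{Obtaining Simulatable Cliques}\label{sec:clique}

Say that a 3CNF formula has {\em size $\nu$} if it has at most $\nu$ variables and at most $\nu$
clauses, and each variable occurs at most five times. By the sparsification lemma~\cite{IPZ} and the
usual splitting of variables, rETH implies that deciding such formulas takes time $2^{\Omega(\nu)}$.
In a multipartite graph, a {\em clique on} a set $S$ of parts is a clique that consists of one vertex from each part in $S$.

\begin{theorem}\label{thm:clique}
Fix integers $N\ge1$ and $K\ge h\ge1$. From a formula of sufficiently large size $\nu$, a randomized algorithm
can construct a $K$-partite graph $\calG$ with equal parts such that:
\begin{enumerate}
\item[(a)] If the formula is unsatisfiable, every clique of $\calG$ has at most $N+6h$ vertices.
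\item[(b)] If the formula is satisfiable, there is a distribution on $K$-cliques whose restriction to
any set $S$ of at most $N$ parts is a uniformly random clique on $S$.
\item[(c)] In either case, given a set $S$ of at most $N$ parts, one can sample a uniformly random clique on $S$.
\end{enumerate}
The number of vertices tends to infinity with $\nu$. This number, and the time for the construction
and for sampling, are at most
\[
\exp\Big(O\Big(\nu\,\frac{(N+h)\log(2K/h)}{h^2}\Big)\Big),
\]
where the implied constant is absolute.
\end{theorem}

We think of the parts as $K$ parties who share a satisfying assignment, and of a vertex as one possible
view of one party. The shares are values of a function $z(x)$ of degree a little more than $N$, so $N$ parties learn
nothing. To verify the assignment we must multiply shared values. Multiplying them at each party would double
the degree, and would lose a factor of two in the threshold. We instead multiply a function of $x$ by a
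function of $y$. This does not raise the degree in either variable, and the value at $(i,j)$ is
determined by the views of $i$ and $j$, so an edge of the graph can test it.

Take $\F$, $X$ and $P_d$ from Lemma~\ref{lem:ag}. They do not depend on the formula. Split
$X$ into a set $H$ of $h$ {\em slots} and a set $\Omega$ of $K$ {\em parties}.

\subsection{Spreading the Formula over a Grid}

A map of two vectors is {\em bi-affine} if it is affine in each when the other is fixed. Let
$e=\lceil4\nu/h^2\rceil$.

\begin{lemma}\label{lem:grid}
In randomized polynomial time one can find bi-affine maps
$C_{s,s'}:\F^{he}\times\F^{he}\to\F^e$, for $s,s'\in H$, such that the formula is satisfiable if and only if
there are vectors $z_s\in\F^{he}$ with
\begin{equation}\label{eq:grid}
C_{s,s'}(z_s,z_{s'})=0\qquad\text{for all }s,s'\in H .
\end{equation}
\end{lemma}

\begin{proof}
Give each variable $v$ an unknown $y_v\in\F$. Give each clause one selector $\alpha\in\F$ per literal,
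where the last selector is defined as one minus the sum of the others. For each occurrence of a
literal, with variable $v$ and satisfying value $\sigma\in\{0,1\}$, write the equation
$\alpha\,(y_v-\sigma)=0$. A satisfying assignment gives a solution by selecting one true literal in each clause.
Conversely, in any solution each clause has a nonzero selector. So setting $v$ to true exactly when $y_v=1$ satisfies
the formula.

Send each clause and each variable to an independent uniform slot, and let $z_s$ list the unknowns sent to
$s$. Put each equation in the cell $(s,s')$ given by the slots of its clause and its variable. It is
then bi-affine in $(z_s,z_{s'})$. In expectation a slot has at most $3\nu/h$ unknowns and a cell has at most
$3\nu/h^2$ equations. Each count has variance $O(\nu)$, because occurrences are bounded. Since $h$ is fixed,
with probability $1-o(1)$ every slot has at most $he$ unknowns and every cell has at most $e$ equations.
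Repeat until this happens, and pad with unused unknowns and zero equations.
\end{proof}

\subsection{The Graph}

Put $D=N+3h$ and $D'=N+6h$. Let $Z$ be the space of functions in $P_{D'}$ that vanish on $H$. By
(P3), for each slot $s$ there is $\lambda_s\in P_{3h}$ whose restriction to $H$ is the indicator of $s$.
For $x,y\in X$ and $w,w'\in\F^{he}$ define
\[
C(x,y;w,w')=\sum_{s,s'\in H}\lambda_s(x)\lambda_{s'}(y)\,C_{s,s'}(w,w').
\]

A {\em view} of party $i\in\Omega$ consists of four functions $X\to\F^e$, namely
\[
\rho_i,\kappa_i\in P_D^{\,e}\qquad\text{and}\qquad u_i,v_i\in Z^e .
\]
We regard the restriction $\rho_i|_H$ as a vector in $\F^{he}$. The views of $i$ and $j$
{\em pass test $(i,j)$} if
\begin{align}
\rho_i(j)&=\kappa_j(i),\label{eq:t1}\\
u_i(j)+v_j(i)&=C\big(i,j;\rho_i|_H,\rho_j|_H\big).\label{eq:t2}
\end{align}
The vertices in part $i$ of $\calG$ are the views of $i$ that pass test $(i,i)$. Vertices in different
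parts $i$ and $j$ are adjacent if they pass tests $(i,j)$ and $(j,i)$.

A party has at most $|\F|^{4e(D'+1)}$ views, which gives the bounds on the size and the construction time.
Evaluation at a party maps both $P_D$ and $Z$ onto $\F$, by (P3). So exactly a fraction $|\F|^{-2e}$ of the
views pass test $(i,i)$. The parts are therefore equal, and each has at least $|\F|^{2e}$ vertices.

Both directions of the analysis use the same function. For $G\in(P_D\otimes P_D)^e$, put
\[
z(x)=G(x,\cdot)|_H\qquad\text{and}\qquad\Phi_G(x,y)=C\big(x,y;z(x),z(y)\big).
\]
The coordinates of $z$ lie in $P_D$ and each $C_{s,s'}$ is bi-affine. Hence by (P1),
\begin{equation}\label{eq:phi}
\Phi_G\in(P_{D'}\otimes P_{D'})^e,\qquad\text{and}\qquad
\Phi_G(s,s')=C_{s,s'}\big(z(s),z(s')\big)\quad\text{for }s,s'\in H .
\end{equation}

\subsection{Large Cliques Give Solutions}

\begin{lemma}\label{lem:sound}
If $\calG$ has a clique on a set $S$ of more than $D'$ parties, then \eqref{eq:grid} has a solution.
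\end{lemma}

\begin{proof}
By (P2), restriction to $S$ is injective on $P_D$ and on $P_{D'}$. By \eqref{eq:t1}, the $\rho_i$ and
$\kappa_i$ form a $P_D$-cross. The Gluing Lemma gives $G\in(P_D\otimes P_D)^e$ with $G(i,\cdot)=\rho_i$ for
$i\in S$. Now \eqref{eq:t2} says that
\[
u_i(j)=\Phi_G(i,j)-v_j(i)\qquad\text{for all }i,j\in S .
\]
So the rows $u_i$ and the columns $\Phi_G(\cdot,j)-v_j$ form a $P_{D'}$-cross. Glue them into
$U\in(P_{D'}\otimes P_{D'})^e$.

Fix $s,s'\in H$. For every $i\in S$ we have $U(i,s')=u_i(s')=0$. By (P2), $U(\cdot,s')$ is
identically zero. For every $j\in S$ we have $(\Phi_G-U)(s,j)=v_j(s)=0$, so $(\Phi_G-U)(s,\cdot)$ is also
identically zero. Adding the two at $(s,s')$ gives $\Phi_G(s,s')=0$. By \eqref{eq:phi}, the vectors $z(s)$ solve
\eqref{eq:grid}.
\end{proof}

This proves part (a) of Theorem~\ref{thm:clique}.

\subsection{Small Cliques Reveal Nothing}

Let $S$ be a set of at most $N$ parties. By (P3), functions in $P_D$ take arbitrary values on $S\cup H$. In
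particular both $P_D$ and $Z$ restrict onto $\F^S$.

A clique on $S$ can be chosen in two stages. First choose $(\rho_i,\kappa_i)_{i\in S}$ satisfying the linear
system \eqref{eq:t1}. Then choose $(u_i,v_i)_{i\in S}$ satisfying \eqref{eq:t2}, which has now become a linear system too.
The second system is always solvable: take $v_i=0$ and interpolate $u_i$. Its solutions form a coset of
\[
W=\big\{(u_i,v_i)_{i\in S}:\ u_i,v_i\in Z^e,\ \ u_i(j)+v_j(i)=0\text{ for all }i,j\in S\big\},
\]
so their number does not depend on the first stage. Choosing uniformly at each stage therefore gives a uniformly random clique on $S$.
This takes only Gaussian elimination, and proves part (c). It remains to prove part (b).

\begin{lemma}\label{lem:private}
If \eqref{eq:grid} has a solution, there is a random $K$-clique whose restriction to every
set $S$ of at most $N$ parties has this two-stage distribution.
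\end{lemma}

\begin{proof}
Let $(z_s)$ be a solution, and write $z_s=(z_{s,s'})_{s'\in H}$ with $z_{s,s'}\in\F^e$. Choose $G$ uniformly
among the elements of $(P_D\otimes P_D)^e$ that satisfy $G(s,s')=z_{s,s'}$ on $H\times H$. Such elements exist by (P3).
By \eqref{eq:phi}, $\Phi_G$ vanishes on $H\times H$. Choose $M$ uniformly and independently from $(Z\otimes Z)^e$, and put
\[
U(x,y)=\sum_{s\in H}\lambda_s(x)\Phi_G(s,y)+M(x,y),\qquad V=\Phi_G-U .
\]
Both functions lie in $(P_{D'}\otimes P_{D'})^e$. Moreover $U(x,y)=0$ whenever $y\in H$, and $V(x,y)=0$ whenever $x\in H$.
So we may give party $i$ the view
\[
\rho_i=G(i,\cdot),\qquad\kappa_i=G(\cdot,i),\qquad u_i=U(i,\cdot),\qquad v_i=V(\cdot,i).
\]
These views pass all the tests, so they form a $K$-clique.

Fix $S$. We claim that the affine map from $G$ to its cross on $S$ is onto the space of all $P_D$-crosses. By
the Gluing Lemma any cross comes from some $G'\in(P_D\otimes P_D)^e$. Choose $\mu_s\in P_D$ whose restriction to
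$S\cup H$ is the indicator of $s$. Then
\[
G(x,y)=G'(x,y)+\sum_{s,s'\in H}\big(z_{s,s'}-G'(s,s')\big)\mu_s(x)\mu_{s'}(y)
\]
has the same cross on $S$, and has the required values on $H\times H$. This proves the claim. Hence
$(\rho_i,\kappa_i)_{i\in S}$ is a uniform solution of \eqref{eq:t1}.

Now condition on $G$. The family $(u_i,v_i)_{i\in S}$ is a fixed solution of \eqref{eq:t2} plus
$(M(i,\cdot),-M(\cdot,i))_{i\in S}$. By the Gluing Lemma with $E=Z$, this last term is the image of $M$ under a
linear map onto $W$. So $(u_i,v_i)_{i\in S}$ is a uniform solution of \eqref{eq:t2}.
\end{proof}

This completes the proof of Theorem~\ref{thm:clique}.

\section{Beating the Threshold is Hard}

We now let each vertex of $\calG$ be a topic, and let each document be about one hidden clique.

\subsection{The Reduction: Proof of Theorem~\ref{thm:lower}}

We will take $c\le1/24$, so that $\tau\ge1$ implies $t\ge24$. Put
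\[
h=\lfloor t/12\rfloor,\qquad K=\lceil32L^2/t\rceil,\qquad\beta=\frac t{32L^2},\qquad b=\binom k2,
\qquad\omega=N+6h\le L-t/2 .
\]
Given a formula of size $\nu$, build the graph $\calG$ of Theorem~\ref{thm:clique}. Let $r$ be its number of
vertices and let $A$ be the $r\times r$ identity. Suppose there is a completion algorithm with running time $O(r^\tau)$.
We run it for that long, and answer each request for a document as follows.

\begin{alg}[{\sc Simulate}]
{\bf Output:} a document of $N$ words.
\begin{enumerate}\itemsep0pt
\item With probability $\beta$, output $N$ copies of a uniformly random vertex and stop.
\item Draw parties $i_1,\dots,i_N$ independently and uniformly from $\Omega$.
\item Sample a uniformly random clique on the set $\{i_1,\dots,i_N\}$. Output its vertices in parts
$i_1,\dots,i_N$, in this order.
\end{enumerate}
\end{alg}

Let $\calT'$ be the output. If the algorithm or its sampler fails to return a probability vector in the allotted time,
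we substitute a fixed one. For any distribution on probability vectors, let $f(\cdot)$ be the probability that a
sample from $R_k(\cdot)$ consists of $k$ distinct and pairwise adjacent vertices. We show that $f(\calT')$
decides satisfiability.

\paragraph{Satisfiable formulas.}
Define $\calT$ as follows. With probability $\beta$, let $\theta$ be concentrated on a uniformly random
vertex. Otherwise let $\theta$ be uniform on the random $K$-clique of Theorem~\ref{thm:clique}(b). Drawing a word
from the latter amounts to drawing a uniform party. So by (b), {\sc Simulate} produces independent documents with
{\em exactly} the distribution of the model $(A,\calT)$.

This model has the promised parameters. The parts are equal and each single view is uniform, so every topic has mean weight
$1/r$ and $a=1$. The normalized matrix is $B=rR(\calT)\succeq\beta I$. Hence
$\|xB\|_1\ge\|xB\|_2\ge\beta\|x\|_1/\sqrt r$, and we can take $\gamma=1/r$ once $\nu$ is large.

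We have $f(\calT)\ge1-\beta-b/K\ge1-bt/(16L^2)$. With probability at least $2/3$ the output is a
$(k,\Delta_k(L))$-completion, and then
\begin{equation}\label{eq:yes}
f(\calT')\ge1-\Delta_k(L)-\frac{bt}{16L^2}.
\end{equation}

\paragraph{Unsatisfiable formulas.}
Now the documents need not come from any topic model, and the algorithm may output anything. But by
Theorem~\ref{thm:clique}(a) and Lemma~\ref{lem:ms}, every $\calT'$ has $f(\calT')\le1-\Delta_k(\omega)$.
Since $1/\omega-1/L\ge t/(2L^2)$,
\[
\frac{1-\Delta_k(\omega)}{1-\Delta_k(L)}=\prod_{i=1}^{k-1}\frac{1-i/\omega}{1-i/L}
\le\prod_{i=1}^{k-1}\Big(1-\frac{it}{2L^2}\Big)\le\exp\Big(-\frac{bt}{2L^2}\Big)\le1-\frac{bt}{4L^2}.
\]
The last step uses $b\le L/2$, which also gives $1-\Delta_k(L)\ge1/2$. Therefore
\begin{equation}\label{eq:no}
f(\calT')\le1-\Delta_k(L)-\frac{bt}{8L^2}.
\end{equation}

\paragraph{Running time.}
The gap between \eqref{eq:yes} and \eqref{eq:no} does not depend on $\nu$. So a constant number of samples from $\calT'$
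distinguishes the two cases with probability $0.99$, and we decide the formula with bounded error. We have $h\ge t/24$,
$N+h\le L$ and $K/h=O(L^2/t^2)$. By Theorem~\ref{thm:clique}, and since $\tau\ge1$, the total time for large $\nu$ is
\[
\exp\Big(O\Big(\tau\,\nu\,\frac{L\log(2L/t)}{t^2}\Big)\Big)=\exp(O(c\nu)),
\]
with an absolute implied constant. For small enough $c$ this contradicts rETH. \qed

\subsection{Proving the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=2$. For (i), apply Theorem~\ref{thm:upper} with $L=N$ and $\eta=\delta/N$. For (ii), apply it with
$L=\max\{N,\lceil2/\epsilon\rceil\}$ and $\eta=\epsilon/2$. For (iii), let $L=\lfloor1/\epsilon\rfloor$, so that
$\epsilon\le\Delta_2(L)$. For small $\epsilon$ we have $t\ge\delta/\epsilon-1\ge\delta L/2$. Theorem~\ref{thm:lower} then applies
with $\tau\ge c\delta^2L/(4\log_2(4/\delta))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:proper}]
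Let $k=N$ and $b=\binom N2$. The words are their own labels, so for the upper bound we run {\sc Complete} with
$L=\lceil2b/\epsilon\rceil$ and $\eta=\epsilon/2$. For the lower bound take $L=\lfloor b/(2\epsilon)\rfloor$. If
$\epsilon\le1/8$ then $L\ge N^2$ and $t\ge L/2$. Also $\Delta_N(L)\ge1-\exp(-b/L)\ge b/(2L)\ge\epsilon$. So
Theorem~\ref{thm:lower} applies with $\tau\ge cL/8$.
\end{proof}

\subsection{Rare Anchor Words}

Our algorithm waits for documents that consist entirely of anchor words, at a cost of $p^{-O(N)}$. A cost of this form
cannot be avoided.

\begin{corollary}\label{cor:p}
Let $N$ be a sufficiently large constant. Under rETH, finding a $(2,2/N)$-completion takes time $r^{\Omega(N)}$
when $p=1/r$, even if $A$ is known, $n=r+1$, $a=1$ and $\gamma\ge1/r$.
\end{corollary}

\begin{proof}
Use the reduction above with $k=2$, document length $N'=\lfloor N/4\rfloor$ and $L=\lfloor N/2\rfloor$. Then
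$2/N\le\Delta_2(L)$, $\tau=\Omega(N)$ and $\tau\le N'$. Let $A$ consist of $pI$ and one extra word, which has probability $1-p$ in
every topic. To simulate a document of length $N$, choose each position independently with probability $p$. Fill
these positions using {\sc Simulate}, and put the extra word in the others. This is exact unless more than $N'$
positions are chosen, which has probability at most $2^Nr^{-N'-1}$. With probability $1-o(1)$ that never happens
among $O(r^\tau)$ documents. The rest of the proof is unchanged.
\end{proof}

\section{Conclusions}

Two words per document suffice to learn separable topics efficiently. To turn those topics into a
model with accurate second moments, an efficient algorithm needs about $1/\epsilon$ words per document in the
worst case. Some structural assumption on $\calT$, such as the Dirichlet assumption of~\cite{AGM}, is therefore needed for
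computational reasons even if one gives up on identifiability.

Our bounds do not match inside the transition. For $t=o(N)$, the exponent needed for error $1/(N+t)$ lies between
about $t^2/(N\log N)$ and $O(t)$. Can one gain $\sqrt N$ words at polynomial cost? Also, our lower bound is for constant document
length and a growing number of topics. When $N$ is polynomial in $r$, it is no longer affordable to wait for documents made
entirely of anchor words. Is the threshold in that regime $1/(pN)$?

\end{document}
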